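\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}

\title{Kernel Regressions and the Complexity of\\ Stochastic Models of Economic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the cost of globally solving nonlinear rational expectations models with $M$ variables and a fixed number of bounded aggregate shocks. The shocks need not be small, and the model need not be concave. We assume that its equations are analytic and that its recursive equilibrium is determinate and can be reached by continuation from a solved model. A sequence of nearly ridgeless kernel regressions, none of which imposes a terminal or transversality condition, then computes the equilibrium to accuracy $\eps$, uniformly over shock histories, in $\exp(O(\Phi))$ operations, where
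\[
\Phi=\log M+\sqrt{\log M\cdot\log(1/\eps)\cdot\log\Big(2+\frac{\log(1/\eps)}{\log M}\Big)}.
\]
For every $\eta>0$ this is at most $\eps^{-\eta}$ times a polynomial in $M$, so there is no curse of dimensionality. We prove a matching lower bound: when $M\ge\log(1/\eps)$, every algorithm, including adaptive and randomized ones, needs $\exp(\Omega(\Phi))$ operations just to compute the equilibrium in the first period.
\end{abstract}

\section{Introduction}

This paper asks how much computation it takes to solve a stochastic model of economic dynamics with many variables. Its starting point is \citet{EPP}, who solve deterministic models by dropping the transversality condition and selecting the solution of least kernel norm. They prove consistency on a fixed time interval, without rates. They leave stochastic and recursive models open, and suggest that a well-chosen kernel might solve very high-dimensional models from few samples.

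We prove this for analytic models with determinate equilibria, and show that no other method can do substantially better. For $M\ge2$ and $0<\eps<1$, write
\[
\Phi(M,\eps):=\log M+\sqrt{\log M\cdot\log(1/\eps)\cdot\log\Big(2+\frac{\log(1/\eps)}{\log M}\Big)}.
\]
For $M\ge\log(1/\eps)$, the logarithm of the least possible worst-case cost of reaching accuracy $\eps$ lies between two constant multiples of $\Phi(M,\eps)$, and kernel regression attains the upper bound. The constants depend on the number of shocks and on bounds for smoothness and determinacy, but not on $M$.

{\it Kernel Methods.~}
A global solution is usually written as a function either of the state or of a truncated history of shocks. Polynomials of degree $\log(1/\eps)$ in a large state have about $M^{\log(1/\eps)}$ coefficients. A history needs about $\log(1/\eps)$ lags, so even two nodes per lag cost a power of $1/\eps$. Our kernel takes both the state and a short history as inputs. In equilibrium the lagged shocks are redundant, but including them makes the approximation far cheaper than either alternative.

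{\it Related Work.~}
General continuous-state dynamic programs have a cost exponential in the dimension \citep{ChowTsitsiklis}. \citet{Rust} avoids this by randomization in a class of discrete choice problems, which \citet{Bray} shows to be narrow. \citet{Beck} give polynomial-time Monte Carlo methods for Bellman equations with finitely many actions, and \citet{BarrosGuigues} give dimension-free iteration counts for strongly convex multistage programs. We are not aware of an earlier polynomial-time guarantee, or of matching bounds, for general determinate rational expectations models.

Several parts of our method come from computational practice. These include sparse grids \citep{Smolyak,KruegerKubler}, training on simulated states \citep{JMM,MMW,DEQN}, truncated shock histories \citep{CCL,SequenceSpace}, and local expansions around the current state \citep{BEGS}. The idea that a preference for small norms can replace transversality is due to \citet{Spooky} and \citet{EPP}. \citet{ScheideggerSurbek} refine trained policies by a Newton step. They also prove that, in concave problems, exact first-order conditions with bounded stocks and shadow values imply optimality.

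Our proofs use determinacy in the supremum norm, as in \citet{AraujoScheinkman} and \citet{Woodford}, and the exponential weights of \citet{CombesThomas}; see \citet{Shin} for related decay estimates in optimization. Dimension-free approximation of analytic maps is surveyed by \citet{CohenDeVore}. There, the domain of analyticity widens for less important inputs. That need not happen here, since even a remote shock once entered the model at full size. \citet{Pan} compute the metric entropy of Lipschitz systems with fading memory. Our lower bounds use two standard devices of information-based complexity, Gaussian priors and fooling functions \citep{TWW}.

{\it Contributions.~}
The main results are:
\begin{itemize}
\item {\bf Transversality under uncertainty:} a vanishing norm penalty removes the explosive solutions of the linearized equations, with an error bound that holds after every history (Theorem~\ref{thm:step});
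\item {\bf No curse of dimensionality:} a deterministic algorithm built from linear regressions solves the model at cost $\exp(O(\Phi))$, including optimization and quadrature (Theorem~\ref{thm:upper});
\item {\bf Optimality:} every algorithm has cost $\exp(\Omega(\Phi))$ (Theorem~\ref{thm:lower}); and
\item {\bf The role of analyticity:} with only finitely many bounded derivatives, no deterministic algorithm has cost polynomial in $M$ and $1/\eps$ (Proposition~\ref{prop:finite}).
\end{itemize}

{\it Structure.~}
Section~\ref{sec:setup} defines the models and shows that their non-solutions diverge. Section~\ref{sec:method} gives the algorithm and its cost. Section~\ref{sec:results} verifies the assumptions for two families of models and states the lower bounds, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Setup}\label{sec:setup}

{\it Problem class.~}
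Time is discrete. The shocks $\omega_1,\omega_2,\dots$ are i.i.d.\ with an arbitrary law $\pi$ on $\Omega=[-1,1]^d$. States, co-states and jump variables are stacked in $z_t\in\R^M$. Given $z_0$, the model is
\begin{equation}\label{eq:model}
\E_t\,F_t(z_{t-1},z_t,z_{t+1},\omega_t)=0,\qquad t\ge1,
\end{equation}
where $F_t$ has $M$ components. Algebraic equations are components without leads or lags, and persistent exogenous processes are included in $z_t$. We seek an equilibrium $z^*$ in which $z_t^*$ is a continuous function of the history $h=(\omega_1,\dots,\omega_t)$, bounded uniformly in $t$. Boundedness plays the role of transversality.

Errors are measured in any norm $|\cdot|$ on $\CC^M$ with $M^{-1}|\cdot|_2\le|\cdot|\le M|\cdot|_2$. This includes the maximum norm and the $\ell^1$ norm. Shocks carry the maximum norm, and a tuple carries the largest of the norms of its entries.

{\it Example: Price Setting in a Production Network.~}
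Let $z^{(m)}_t$ be the log price of sector $m$. Sectors face convex adjustment costs and buy inputs from each other:
\begin{equation}\label{eq:network}
\varphi\big(z^{(m)}_t-z^{(m)}_{t-1}\big)-\beta\,\E_t\varphi\big(z^{(m)}_{t+1}-z^{(m)}_t\big)+z_t^{(m)}-(1-\mu)\log\sum_i w_{mi}e^{z_t^{(i)}}-\sigma_m\cdot\omega_t=0 .
\end{equation}
Here $\beta,\mu\in(0,1)$, $(w_{mi})$ is a stochastic matrix, and $\sigma_m\in\R^d$. The marginal adjustment cost $\varphi$ is entire, increasing on $\R$ and zero at zero, for instance $\varphi(x)=e^x-1$. All $M$ prices are state variables.

\subsection{Assumptions for Determinate Equilibria}

A \emph{continuation} from date $t$ is a bounded sequence $v=(v_u)_{u\ge t}$ in which $v_u$ is a continuous $\CC^M$-valued function of $(\omega_{t+1},\dots,\omega_u)$. Continuations form a Banach space $\cC_t$ under the supremum norm. For $c=(\zeta,\omega)$, let $\cF_t(v;c)\in\cC_t$ collect the left sides of \eqref{eq:model} at dates $u\ge t$, with $v_{t-1}=\zeta$ and $\omega_t=\omega$. For $h\in\Omega^t$, let $c(h)=(z^*_{t-1}(h),\omega_t)$, and let $z^*[h]\in\cC_t$ be the equilibrium continuation after $h$. We use one constant $L\ge1$ for all bounds.

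\begin{assumption}[Analytic Primitives]\label{ass:analytic}
We have $|z^*_t|\le L$ for all $t\ge0$. Each $F_t$ is holomorphic on the complex $1/L$-neighborhood of the set of equilibrium arguments $(z^*_{t-1},z^*_t,z^*_{t+1},\omega_t)$, and is real at real points. On that neighborhood, $F_t$ and its first two derivatives have norm at most $L$.
\end{assumption}

\begin{assumption}[Recursive and Determinate Equilibrium]\label{ass:determinate}
For all $t$ and all $h,h'\in\Omega^t$:
\begin{itemize}
\item $\|z^*[h]-z^*[h']\|\le L\,|c(h)-c(h')|$;
\item the operator $\cL_h:=D_v\cF_t(z^*[h];c(h))$ is invertible on $\cC_t$, and $\|\cL_h^{-1}\|\le L$.
\end{itemize}
\end{assumption}

The first condition says that the future depends on the past only through the current state and shock, in a Lipschitz way. The second is the condition of \citet{BlanchardKahn}, imposed along the stochastic equilibrium instead of at a steady state.

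From now on $C$ denotes a constant that depends only on $d$ and $L$ and may change from line to line.

\begin{lemma}[The Equilibrium Policy]\label{lem:policy}
Under Assumptions~\ref{ass:analytic} and~\ref{ass:determinate}, there are $r_0,\kappa,b_0>0$, depending only on $L$, with the following properties.
\begin{enumerate}
\item[(i)] There is a holomorphic function $g_t^*$ on the complex $2L^2r_0$-neighborhood of $\{c(h):h\in\Omega^t\}$ with $z_t^*(h)=g^*_t(c(h))$. It is real at real points, and it and its first two derivatives are bounded by $C$. If $|c-c(h)|<r_0$, then iterating $g^*$ from $c$ gives a continuation that solves \eqref{eq:model} and lies within $2L^2|c-c(h)|$ of $z^*[h]$.
\item[(ii)] Along any such continuation, the Jacobians $G_u=\partial_\zeta g_u^*$ satisfy $\|G_u\cdots G_t\|\le Ce^{-\kappa(u-t)}$.
\item[(iii)] If $h,h'\in\Omega^t$ share their last $J$ shocks, then $|z^*_t(h)-z_t^*(h')|\le Ce^{-\kappa J}$.
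\item[(iv)] If $\zeta_0=z_0$ and $|\zeta_u-g_u^*(\zeta_{u-1},\omega_u)|\le b\le b_0$ for all $u\le t$, then $|\zeta_t-z^*_t(h)|\le Cb$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:policy}.\end{proof}

The two assumptions say nothing about $F$ away from the unknown equilibrium, so an algorithm needs some way to locate it.

\begin{assumption}[Continuation from a Solved Model]\label{ass:path}
The model is the member $\lambda=1$ of a family $(F^\lambda,z_0^\lambda)$, $\lambda\in[0,1]$, whose equilibria $z^\lambda$ satisfy Assumptions~\ref{ass:analytic} and~\ref{ass:determinate}. We have $|z_t^\lambda-z_t^{\lambda'}|\le L|\lambda-\lambda'|$ for all $t\ge0$, and $|F_t^\lambda-F_t^{\lambda'}|\le L|\lambda-\lambda'|$ wherever both are defined. The equilibrium policy at $\lambda=0$ is affine, with known coefficients.
\end{assumption}

{\it Cost.~}
An algorithm is given $d$, $L$, the initial conditions, the moments of $\pi$ and the policy at $\lambda=0$. It pays one unit for each arithmetic operation or elementary function of real numbers, each number it outputs, and each evaluation of some $F_t^\lambda$ together with its Jacobian.

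\subsection{Explosive Non-Solutions}

A \emph{policy} is a sequence of continuous functions $g_t(h,\zeta)$, holomorphic in the inherited state $\zeta$. We regard $g^*$ as a policy that depends on $h$ only through $\omega_t$. Policies are compared on tubes around the equilibrium:
\[
\|e_t\|_\rho:=\sup\big\{|e_t(h,\zeta)|:\ h\in\Omega^t,\ \zeta\in\CC^M,\ |\zeta-z_{t-1}^*(h)|\le\rho\big\}.
\]
At $(h,\zeta)$, with next shock $\omega'$ and $z'=g_t(h,\zeta)$, the integrand of \eqref{eq:model} and its derivative in a direction $e$ are
\begin{align*}
\Psi_t(g)&=F_t\big(\zeta,\ z',\ g_{t+1}((h,\omega'),z'),\ \omega_t\big),\\
\Psi_t'(g)e&=\big(\partial_2F_t+\partial_3F_t\,\partial_\zeta g_{t+1}\big)\,e_t(h,\zeta)+\partial_3F_t\;e_{t+1}((h,\omega'),z').
\end{align*}
By Lemma~\ref{lem:policy}, $\int\Psi_t(g^*)\,\pi(d\omega')=0$ near the equilibrium. Define $(\cA e)_t:=\int\Psi'_t(g^*)e\,\pi(d\omega')$.

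Without a terminal condition, $\cA e=0$ generally has many solutions, such as bubbles. The next result shows that they all grow exponentially.

\begin{theorem}[Divergence of Non-Solutions]\label{thm:diverge}
Under Assumptions~\ref{ass:analytic} and~\ref{ass:determinate}, let $\rho':=2L^2\rho<r_0$. For every policy $e$ and all $t\le T$,
\[
\|e_t\|_\rho\le C\max_{t\le u\le T}e^{-\kappa(u-t)}\|(\cA e)_u\|_{\rho'}+Ce^{-\kappa(T+1-t)}\|e_{T+1}\|_{\rho'} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:policy}.\end{proof}

\subsection{Key Insight}

Let $n=\log(1/\eps)$. By Lemma~\ref{lem:policy}(iii), the last $J$ shocks confine the state to a ball of radius about $e^{-\kappa J}$. On so small a ball, a Taylor polynomial of degree $O(n/J)$ approximates the policy to accuracy $\eps$. It has $M^{O(n/J)}$ coefficients. Each coefficient is an analytic function of the $J$ shocks, and takes $\exp(O(J\log(n/J)))$ numbers to describe. The logarithm of the total is of order
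\[
\frac nJ\log M+J\log\frac nJ ,
\]
and the best choice of $J$ gives $\Phi(M,\eps)$.

This total is $\eps^{-o(1)}$ as $n/\log M\to\infty$. Error estimates may therefore lose any fixed power of the number of training points. That slack lets us pass from a finite training set to all histories, and still keep the superlinear convergence of Newton's method.

\section{Method}\label{sec:method}

We first define a single regression. Theorem~\ref{thm:step} shows that it improves an approximate policy without any terminal condition, and Theorem~\ref{thm:upper} chains such regressions into a complete algorithm.

\subsection{Kernel Method}

The regression depends on a horizon $T$, a size parameter $A\ge\max\{M,3\}$ and a target accuracy $\delta\le A^{-3}$. Put $n=\log(1/\delta)$, $a=\log A$, and
\begin{equation}\label{eq:parameters}
s=\exp\Big(-\sqrt{\frac{na}{\log(n/a)}}\Big),\quad
J=1+\Big\lceil\frac{2\log(1/s)}{\kappa}\Big\rceil,\quad
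k=\Big\lceil\frac{3n}{\log(1/s)}\Big\rceil,\quad
p=\Big\lceil\frac{12n}{\ell}\Big\rceil .
\end{equation}
The lengthscale $\ell>0$ depends only on $d$ and $L$, and is fixed in Appendix~\ref{app:step}.

Let $x\in[-1,1]^{dJ}$ list the last $J$ shocks of a history, with zeros for dates before $1$. On dates $1,\dots,T+1$ we use the kernel
\[
\mathcal K\big((t,x,\zeta),(t',x',\zeta')\big)=e^{-|t-t'|}\,(1+\zeta\cdot\zeta')^k\prod_{i=1}^{dJ}\mathcal K_\ell(x_i,x'_i),
\]
where
\[
\mathcal K_\ell(\cos\theta,\cos\theta')=1+2\sum_{\nu\ge1}e^{-2\ell\nu}\cos\nu\theta\,\cos\nu\theta'
=\frac12\sum_\pm\frac{\sinh2\ell}{\cosh2\ell-\cos(\theta\pm\theta')} .
\]
The first factor is the Mat\'ern-$1/2$ kernel used by \citet{EPP}. Let $\cH$ be the Reproducing Kernel Hilbert Space of $\mathcal K$, and write $\|g\|_\cH^2=\sum_{m=1}^M\|g^{(m)}\|_\cH^2$.

{\it Training Data.~}
The Smolyak grid $\cG(D,p)\subset[-1,1]^D$ is the union, over multi-indices with $\nu_1+\dots+\nu_D\le p$, of the tensor grids with $\nu_i+1$ Chebyshev zeros in coordinate $i$. Let $\bar g$ be the current policy. For each $t\le T$, take the histories $h$ whose last $\min\{t,J\}$ shocks form a point of $\cG(d\min\{t,J\},p)$ and whose earlier shocks are zero. Simulate $\bar g$ along $h$ from $z_0$ to obtain a state $\bar\zeta$ at date $t-1$. The training set $\cD$ consists of the points
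\[
(t,\ h,\ \bar\zeta+sA^{-3}\vartheta),\qquad \vartheta\in\cG(M,k).
\]
Expectations over $\omega'$ are replaced by the quadrature rule $\cQ$ on $\cG(d,p)$ of Lemma~\ref{lem:grid}.

{\it Nearly Ridgeless Kernel Regression.~}
Define the linearized residual
\[
R_t(g):=\cQ\big[\Psi_t(\bar g)+\Psi_t'(\bar g)(g-\bar g)\big].
\]
The new policy is
\begin{equation}\label{eq:regression}
\hat g:=\operatorname*{argmin}_{g\in\cH^M}\ \sum_{(t,h,\zeta)\in\cD}\big|R_t(g)(h,\zeta)\big|_2^2+\delta^4\,\|g\|_\cH^2 .
\end{equation}
Each residual is affine in finitely many values of $g$. By the representer theorem, $\hat g$ is a finite kernel expansion whose coefficients solve one linear system. No condition is placed on $g_{T+1}$.

\subsection{Transversality}

The penalty in \eqref{eq:regression} only keeps $\|\hat g\|_\cH$ below a power of $1/\delta$. By Theorem~\ref{thm:diverge} this is enough, since an explosive component of that size is negligible $O(\log(1/\delta))$ periods earlier.

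\begin{theorem}[One Regression]\label{thm:step}
Under Assumptions~\ref{ass:analytic} and~\ref{ass:determinate}, there are $A_0,n_0\ge3$, depending only on $d$ and $L$, such that the following holds. Let $A\ge\max\{M,A_0\}$, $\delta\le A^{-n_0}$ and $T+1\le1/\delta$. Suppose that $\bar g$ is real at real points and
\[
\|\bar g_t-g_t^*\|_s\le\delta^{4/5}\qquad\text{for all }t\le T+1 .
\]
Then
\[
\|\hat g_t-g^*_t\|_{2s}\le\delta\qquad\text{for all }t\le T-3n/\kappa .
\]
The regression involves at most $T\exp\big(C\sqrt{na\log(n/a)}\big)$ points and coefficients.
\end{theorem}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

\subsection{Complexity}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let Assumptions~\ref{ass:analytic}--\ref{ass:path} hold, and let $T\ge1$ and $0<\eps<1/2$. A deterministic sequence of regressions \eqref{eq:regression} produces a policy whose simulated path $\hat z$ satisfies
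\[
\max_{t\le T}\ \sup_{h\in\Omega^t}\ |\hat z_t(h)-z_t^*(h)|\le\eps .
\]
Computing the policy and simulating it along any one history costs at most
\[
\exp\big(C\,\Phi(A,\eps)\big),\qquad A=\max\{2,M,T,\log(1/\eps)\}.
\]
In particular, for every $\eta>0$ the cost is at most $(2MT)^{C_\eta}\eps^{-\eta}$, where $C_\eta$ depends only on $d$, $L$ and $\eta$.
\end{theorem}

\begin{proof}
Replace $A$ by $\max\{A,A_0\}$, which raises $\Phi$ by at most a constant factor. We may enlarge $A_0$ and $n_0$ as needed. Let $\delta_0=A^{-n_0}$, and let $s$ be the corresponding radius in \eqref{eq:parameters}.

\emph{First stage.} Move $\lambda$ from $0$ to $1$ in $I=\lceil4L^2\delta_0^{-4/5}\rceil$ equal steps, starting from the known policy. At each step, run one regression with target $\delta_0$, linearized at the previous output.

Suppose the previous output is within $\delta_0$ of its equilibrium policy on its tube of radius $2s$. For large $n_0$ we have $L/I\le s$, so that tube contains the next model's tube of radius $s$. Start both models from a point of the smaller tube. The old model's continuation lies within $Cs$ of the new equilibrium and has residual at most $L/I$ in the new model. By inequality \eqref{eq:inverse} of Appendix~\ref{app:policy}, the two equilibrium policies differ by at most $2L^2/I$ there. Since $\delta_0+2L^2/I\le\delta_0^{4/5}$, Theorem~\ref{thm:step} applies at every step.

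\emph{Second stage.} At $\lambda=1$, use the targets $\delta_{i+1}=\max\{\delta_i^{5/4},\eps/A\}$ until $\delta_i\le\eps/A$. The radius $s$ shrinks as $\delta$ does, and $\delta_i\le\delta_{i+1}^{4/5}$, so Theorem~\ref{thm:step} applies again. For the final target $\delta$ we have $C\delta\le s$. Hence Lemma~\ref{lem:policy}(iv), applied inductively in $t$, keeps the simulated path inside the tube and within $C\delta\le\eps$ of $z^*$.

\emph{Horizon.} A regression with target $\delta$ shortens the range of accurate dates by at most $C\log(1/\delta)$. In the second stage these losses form a geometric series, apart from the last term. It therefore suffices to start from the horizon
\[
T+CI\log(1/\delta_0)+C\log(A/\eps),
\]
which is below $1/\delta_0-1$ for large $n_0$, because $T\le A$ and $\log(1/\eps)\le A$.

\emph{Cost.} There are at most $1/\delta_0=A^{n_0}$ regressions, each with $n\le n_0a+\log(1/\eps)$. By Theorem~\ref{thm:step}, each has size at most $\exp(C\Phi(A,\eps))$. Building the grids, simulating, and solving the linear system take time polynomial in that size.

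For the last claim, apply $\sqrt{y\log(2+y)}\le\eta'y+C(\eta')$ to $y=\log(1/\eps)/\log A$ with $\eta'$ small. Powers of $\log(1/\eps)$ are absorbed into $\eps^{-\eta/2}$.
\end{proof}

\section{Results}\label{sec:results}

We verify the assumptions for two families of models, and then use an asset pricing model to show that Theorem~\ref{thm:upper} is sharp.

\subsection{Networks with Large Shocks}

The following is a dominant diagonal condition in the spirit of \citet{AraujoScheinkman}.

\begin{proposition}\label{prop:diagonal}
Use the maximum norm, and let $|z_0|\le Z$ and $0<\mu\le1$. Suppose each $F_t$ is holomorphic, real at real points, and bounded by $Z'$ on the complex $r$-neighborhood of $[-Z,Z]^{3M}\times\Omega$. Suppose that $|F_t(0,0,0,\omega)|\le\mu Z$ on $\Omega$. Finally, suppose that on $[-Z,Z]^{3M}\times\Omega$ each $\partial F_t^{(m)}/\partial z_t^{(m)}$ exceeds, by at least $\mu$, the sum of the absolute values of the other partial derivatives of $F_t^{(m)}$ in $(z_{t-1},z_t,z_{t+1})$.

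Then Assumptions~\ref{ass:analytic}--\ref{ass:path} hold with $F_t^\lambda=\lambda F_t+(1-\lambda)z_t$ and starting policy zero. The constant $L$ depends only on $Z,Z',r$ and $\mu$.
\end{proposition}

\begin{proof}
Every $F^\lambda$ satisfies the hypotheses with a larger $Z'$, and Cauchy's estimates bound its derivatives on the $r/2$-neighborhood. Choose $\theta>0$ so that $\theta$ times any diagonal derivative is at most one. The derivative of $v-\theta\cF^\lambda_t(v;\zeta,\omega)$ with respect to $(v,\zeta)$ then has absolute row sums at most $1-\theta\mu$.

For real $|\zeta|\le Z$, this map is therefore a contraction of the real ball $\|v\|\le Z$ into itself. Its fixed point is Lipschitz in $(\zeta,\omega,\lambda)$. The tail of a fixed point is again a fixed point, so these fixed points define $z^\lambda$ and give the required Lipschitz bounds. Finally, $\|\mathrm{Id}-\theta\cL_h\|\le1-\theta\mu$ gives $\|\cL_h^{-1}\|\le1/\mu$.
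\end{proof}

{\it Verification for the production network.~}
In \eqref{eq:network} the terms in $\varphi'$ cancel from the diagonal margin, which equals $\mu$. Take $Z\ge\max\{|z_0|,\max_m|\sigma_m|_1/\mu\}$ and $r=1$. On the complex neighborhood, the real part of $\sum_iw_{mi}e^{z^{(i)}}$ is at least $e^{-Z-1}\cos1$, so $Z'$ does not depend on $M$. Theorem~\ref{thm:upper} thus applies to every network, every discount factor and shocks of any fixed size, starting from the zero policy.

\subsection{Models Satisfying the Blanchard--Kahn Conditions}

Let $F_t=F(z_{t-1},z_t,z_{t+1},\sigma\omega_t)$, where $F$ is real analytic near $0$ and $F(0)=0$. Write $F_i=\partial_iF(0)$. We take the Blanchard--Kahn conditions in the following form: some real $G$ solves $F_1+F_2G+F_3G^2=0$, the matrix $H=F_2+F_3G$ is invertible, and both $G$ and $H^{-1}F_3$ have spectral radius below one.

\begin{proposition}
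Such a model satisfies Assumptions~\ref{ass:analytic}--\ref{ass:path} whenever $\sigma$ and $|z_0|$ are below a positive threshold. The threshold and $L$ depend only on a radius and bound for the holomorphic extension of $F$, and on
$\Gamma=\|H^{-1}\|\big(\sum_{j\ge0}\|G^j\|\big)\big(\sum_{j\ge0}\|(H^{-1}F_3)^j\|\big)$.
\end{proposition}

\begin{proof}
The linearization at the steady state factors as $(\cL_0v)_u=Hy_u+F_3\E_uy_{u+1}$, where $y_u=v_u-Gv_{u-1}$. Two Neumann series give $\|\cL_0^{-1}\|\le\Gamma$. Let $F^\lambda$ interpolate linearly between the linear part of $F$ and $F$ itself. For all $\lambda$ and all small $\zeta$ and $\sigma$, the map $v\mapsto v-\cL_0^{-1}\cF^\lambda_t(v;c)$ is a $\frac12$-contraction of a fixed small ball around zero. Its fixed point has norm $O(|\zeta|+\sigma)$ and is Lipschitz in $(c,\lambda)$, and $\|\cL_h^{-1}\|\le2\Gamma$. For small $z_0$ and $\sigma$, its tails are again such fixed points. The policy at $\lambda=0$ is the usual first-order solution.
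\end{proof}

The threshold does not depend on $\eps$. At a fixed shock size, Theorem~\ref{thm:upper} computes the nonlinear equilibrium to any accuracy.

\subsection{Asset Pricing and the Lower Bound}

The hard instances are simple economically. A vector $q_t$ of fundamentals follows a known stable law of motion, and one asset pays the dividend $f(q_t)$. Its price solves
\begin{equation}\label{eq:asset}
y_t=f(q_t)+\tfrac14\,\E_ty_{t+1}.
\end{equation}

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $L_0,c_0,\eps_0>0$ such that the following holds. Let $d\ge1$, $L\ge L_0$, $\eps\le\eps_0$ and $M\ge\log(1/\eps)$. Use the maximum norm and uniformly distributed shocks. Suppose a possibly adaptive and randomized algorithm returns $z_1^*$ at $\omega_1=0$ to within $\eps$, with probability at least $2/3$, for every time-invariant model with $M$ variables that satisfies Assumptions~\ref{ass:analytic}--\ref{ass:path}. Then its worst-case cost is at least $\exp(c_0\Phi(M,\eps))$. If $M\le1/\eps$, this bound holds for the number of evaluations of the model alone.
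\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For $T\le M$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to the constant in the exponent. The lower bound applies to every method that learns about the model through its equations and their Jacobians, including neural networks trained by gradient descent.

\begin{proposition}[Finite Smoothness Is Not Enough]\label{prop:finite}
Fix an integer $\nu\ge2$. In Assumption~\ref{ass:analytic}, replace holomorphy by a bound on the real derivatives of order at most $\nu$. For large $L$ and small $\eps$, every deterministic algorithm that returns $z^*_1$ to within $\eps$ then needs $\exp(c_\nu\log^2(1/\eps))$ evaluations on some model with $O(\log(1/\eps))$ variables.
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{Future Directions}

The results concern exact real arithmetic, and we have neither optimized the constants nor tested the algorithm numerically. The constants grow with the number of shocks and with $L$, which reflects the size and persistence of fluctuations. The best constant in the exponent is open.

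Three kinds of model are outside the analysis: those with unbounded shocks, those in which shocks have permanent effects on $z_t$, and those with occasionally binding constraints. For the last kind, Proposition~\ref{prop:finite} indicates that a polynomial deterministic method must use more than a bound on finitely many derivatives.

\section{Conclusion}\label{sec:conclusion}

Analytic models with a fixed number of shocks, and a determinate equilibrium reachable by continuation, can be solved globally in time polynomial in the number of variables. Kernel regression on the state and a short shock history does this, with a vanishing norm penalty in place of the transversality condition. Its cost is $\exp(O(\Phi(M,\eps)))$, and in the worst case any other algorithm can improve only the constant in the exponent.

\appendix

\section{Proofs of Lemma~\ref{lem:policy} and Theorem~\ref{thm:diverge}}\label{app:policy}

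\begin{proof}[Proof of Lemma~\ref{lem:policy}]
(i) Put $r_1=1/(2L^2)$ and $r_0=r_1/(16L^4)$. Fix $h\in\Omega^t$. If $\|v-z^*[h]\|\le r_1$ and $|c-c(h)|\le r_1$, then $\|D_v\cF_t(v;c)-\cL_h\|\le1/(2L)$. On this ball the map $v\mapsto v-\cL_h^{-1}\cF_t(v;c)$ is thus $\frac12$-Lipschitz, and
\begin{equation}\label{eq:inverse}
\|v-v'\|\le2L\,\|\cF_t(v;c)-\cF_t(v';c)\|,\qquad\|D_v\cF_t(v;c)^{-1}\|\le2L .
\end{equation}
Also $\|\cF_t(z^*[h];c)\|\le L|c-c(h)|$. For $|c-c(h)|<4L^2r_0$, the contraction principle gives a unique zero $V_t(c)$ in the ball, with
\[
\|V_t(c)-z^*[h]\|\le2L^2|c-c(h)|<r_1/2 .
\]
It is holomorphic in $c$ by the implicit function theorem. It is real for real $c$, because the iteration preserves real sequences.

If $c$ is also within $4L^2r_0$ of $c(h')$, then $\|z^*[h]-z^*[h']\|\le r_1/2$ by Assumption~\ref{ass:determinate}. By uniqueness, $h$ and $h'$ give the same $V_t(c)$. Let $g_t^*(c)$ be the first entry of $V_t(c)$. Cauchy's estimates bound its derivatives on the $2L^2r_0$-neighborhood. If $|c-c(h)|<r_0$, every tail of $V_t(c)$ is the unique zero of the corresponding later problem. So $V_t(c)$ is generated by iterating $g^*$.

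(ii) Let $\cL=D_v\cF_t(V_t(c);c)$, and define $\kappa$ by $e^\kappa-1=1/(4L^2)$. Let $w=(w_u)$ be bounded positive weights whose successive ratios lie in $[e^{-\kappa},e^\kappa]$. Since $\cL$ links only adjacent dates, $\|\cL(wv)-w\cL v\|\le L(e^\kappa-1)\|wv\|$. With \eqref{eq:inverse}, this gives
\begin{equation}\label{eq:weights}
\|wv\|\le4L\,\|w\,\cL v\|\qquad\text{for all }v\in\cC_t .
\end{equation}
Take $v=\partial_\zeta V_t(c)\xi$, so that $v_u=G_u\cdots G_t\xi$. Then $\cL v$ vanishes after date $t$ and has norm at most $L|\xi|$. Apply \eqref{eq:weights} with $w_u=\min\{e^{\kappa(u-t)},N\}$ and let $N\to\infty$.

(iii) By the chain rule and (ii), $\|\partial z_t^*/\partial\omega_u\|\le Ce^{-\kappa(t-u)}$. Integrate along the segment from $h$ to $h'$.

(iv) The error $\Delta_u=\zeta_u-z^*_u$ satisfies $|\Delta_u-G_u\Delta_{u-1}|\le b+C|\Delta_{u-1}|^2$, with $G_u$ evaluated along the equilibrium. By (ii), $|\Delta_t|\le C_1(b+\max_{u<t}|\Delta_u|^2)$ for a constant $C_1$. Induction gives $|\Delta_t|\le2C_1b$ once $4C_1^2b_0\le1$ and $2C_1b_0<r_0$.
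\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diverge}]
Set $e_u=0$ for $u>T+1$. Then $(\cA e)_u=0$ for $u>T+1$, and $\|(\cA e)_{T+1}\|_{\rho'}\le C\|e_{T+1}\|_{\rho'}$. Fix $(h,\zeta)$ in the tube of radius $\rho$ at date $t$. The continuation generated by $g^*$ stays in the tube of radius $\rho'$. Evaluate $e_u$, $G_u$ and $\cL$ along it, and define
\[
v_{t-1}=0,\qquad v_u=G_uv_{u-1}+e_u\quad(u\ge t).
\]
By Lemma~\ref{lem:policy}(ii), $v\in\cC_t$. Substitution gives
\[
(\cL v)_u=\E_u\big[\partial_1F_u+(\partial_2F_u+\partial_3F_u\,G_{u+1})G_u\big]v_{u-1}+(\cA e)_u .
\]
The expectation is the derivative in $\zeta$ of $\int\Psi_u(g^*)\,d\pi\equiv0$, so it vanishes. Apply \eqref{eq:weights} with $w_u=e^{-\kappa(u-t)}$, and note that $v_t=e_t(h,\zeta)$.
\end{proof}

\section{Sparse Grids and Analytic Functions}

The two lemmas below are standard; the counting argument in the first follows \citet{Chkifa}. Functions may take values in any finite-dimensional normed space, and ``degree'' means total degree.

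\begin{lemma}\label{lem:grid}
Let $P=\binom{D+p}{p}$. Then $\cG(D,p)$ has at most $P^2$ points. A polynomial of degree at most $p$ that is bounded by $1$ on $\cG(D,p)$ is bounded by $P^3$ on $[-1,1]^D$, and by $P^4(6R)^p$ on the complex polydisc of radius $R\ge1$. For any probability measure on $[-1,1]^D$, there is a quadrature rule on $\cG(D,p)$, computable from its moments, that is exact in degree $p$ and whose weights have absolute sum at most $P^3$.
\end{lemma}

\begin{proof}
Let $I_j$ be interpolation at $j+1$ Chebyshev zeros, with $I_{-1}=0$. Its Lebesgue constant is at most $1+\frac2\pi\log(j+1)\le j+1$. So $I_j-I_{j-1}$ has norm at most $(j+1)^2$. Define
\[
S=\sum_{|\nu|_1\le p}\ \bigotimes_{i=1}^D(I_{\nu_i}-I_{\nu_i-1}).
\]
On a monomial $x^\alpha$ with $|\alpha|_1\le p$, only the terms with $\nu\le\alpha$ survive, and they telescope to $x^\alpha$. Since $\prod_i(\nu_i+1)\le P$, the grid has at most $P^2$ points, and $Sf(x)$ combines grid values of $f$ with weights of absolute sum at most $P^3$. This gives the bound on the cube. Integrating $Sf$ gives the quadrature rule.

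For the polydisc, expand in products of Chebyshev polynomials. There are $P$ terms. Each coefficient is at most $2^p$ times the supremum on the cube, and each product is at most $(3R)^p$ in modulus.
\end{proof}

Let $\cE_\rho=\{\cos\theta:|\operatorname{Im}\theta|\le\rho\}$. This ellipse lies within distance $\sinh\rho$ of $[-1,1]$.

\begin{lemma}\label{lem:analytic}
Let $f$ be a function of $D$ variables.
\begin{enumerate}
\item[(i)] If $f$ is holomorphic near $\cE_{\ell/2}^D$ and bounded by $B$ on it, then on $[-1,1]^D$ it is within $Be^{-\ell p/4}\coth(\ell/8)^D$ of a polynomial of degree at most $p$.
\item[(ii)] If $f$ is scalar, real on $[-1,1]^D$, holomorphic near $\cE_{2\ell}^D$ and bounded by $B$ on it, then its norm for the kernel $\prod_i\mathcal K_\ell$ is at most $B\coth(\ell)^{D/2}$.
\item[(iii)] If $f$ has norm $B$ for that kernel, then it is holomorphic near $\cE^D_{\ell/2}$ and bounded on it by $B\coth(\ell/2)^{D/2}$.
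\end{enumerate}
\end{lemma}

\begin{proof}
Write $f(\cos\theta_1,\dots,\cos\theta_D)=\sum_{\nu\in\mathbb Z^D}f_\nu e^{i\nu\cdot\theta}$. The terms with $|\nu|_1\le p$ form a polynomial of degree at most $p$, and the squared kernel norm is $\sum_\nu e^{2\ell|\nu|_1}|f_\nu|^2$. If $|f|\le B$ on $\cE_\rho^D$, shifting contours gives $|f_\nu|\le Be^{-\rho|\nu|_1}$. Parts (i) and (ii) follow from $\sum_\nu e^{-\rho|\nu|_1}=\coth(\rho/2)^D$. Part (iii) follows from the same identity and the Cauchy--Schwarz inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:step}}\label{app:step}

{\it Step 0: Notation and sizes.~}
Put
\[
W=\exp\sqrt{na\log(n/a)} .
\]
We write $X\lesssim Y$ for $X\le W^CY$, where $C$ does not depend on $A_0$ or $n_0$. From \eqref{eq:parameters},
\[
ka\le4\log W,\qquad J\log(n/a)\le C\log W,\qquad p/J\le Cn/a .
\]
Using $\binom{D+p}{p}\le(e(1+p/D))^D$ and $\binom{M+k}{k}\le(M+1)^k$, we obtain
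\begin{equation}\label{eq:sizes}
A^k,\quad C^k,\quad C^J,\quad\frac1s,\quad\binom{dJ+p}{p},\quad\binom{M+k}{k}\ \lesssim\ 1,
\qquad s^k\le\delta^3,\qquad e^{-\ell p/4}\le\delta^3 .
\end{equation}
By Lemma~\ref{lem:grid}, $|\cD|\lesssim T$, and $\cQ$ has $\lesssim1$ nodes and total absolute weight $\lesssim1$. This proves the claim about the size of the regression.

As $n/a\to\infty$, we have $(\log W)/n\to0$ and $\log(1/s)/a\to\infty$. By taking $n_0$ large, we may assume that each of the finitely many factors $W^C$ below is at most $\frac12\delta^{-1/10}$, and that $As$ is below any given constant.

If a complex history lies within a small distance $b$ of a real one, Lemma~\ref{lem:policy}(iv) shows inductively that iterating $g^*$ along it stays within $Cb$ of the real equilibrium path. So $z^*_t$ extends holomorphically to such histories. At date $t$, let $x$ denote the last $\min\{t,J\}$ shocks, and let $z^\circ(x)$ be the value of $z^*_{t-1}$ when all earlier shocks are zero. We can now fix $\ell,r>0$, depending only on $d$ and $L$, with the following property. Suppose that all coordinates of $x$ and $\omega'$ lie near $\cE_{2\ell}$, and that $\zeta=z^\circ(x)+\xi$ with $|\xi|\le r$. Then $g^*_t$, $g^*_{t+1}$, $F_t$ and their first derivatives, at the arguments appearing in $\Psi_t(g^*)$, are holomorphic in $(x,\xi,\omega')$ and bounded by $C$.

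By Lemma~\ref{lem:policy}(iii), every real history $h$ that ends in $x$ satisfies
\begin{equation}\label{eq:center}
|z^*_{t-1}(h)-z^\circ(x)|\le Cs^2\le s .
\end{equation}
By Lemma~\ref{lem:policy}(iv), the simulated states satisfy $|\bar\zeta-z^\circ(x)|\le C\delta^{4/5}\le s/A$. Since $|\vartheta|\le A^2$, every training state lies within $2s/A$ of $z^\circ(x)$.

{\it Step 1: The kernel space.~}
The reproducing property in $(t,\zeta)$ and Lemma~\ref{lem:analytic}(iii) show that each $g\in\cH^M$ extends holomorphically, with
\begin{equation}\label{eq:pointwise}
|g_t(x,\zeta)|\le MC^J(1+|\zeta|_2^2)^{k/2}\,\|g\|_\cH\lesssim\|g\|_\cH
\end{equation}
when the coordinates of $x$ lie in $\cE_{\ell/2}$ and $|\zeta|\le C$.

Let $g^\sharp_t(x,\cdot)$ be the Taylor polynomial of degree $k$ of $g^*_t(\cdot,\omega_t)$ at $z^\circ(x)$. By Cauchy's estimates on complex lines, its homogeneous term of degree $i$ is at most $C(|\zeta-z^\circ(x)|/r)^i$, and the same bound holds for the omitted terms. With \eqref{eq:sizes} and \eqref{eq:center}, this gives
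\begin{equation}\label{eq:comparator}
\|g_t^\sharp-g_t^*\|_{2s}\le C(3s/r)^{k+1}\lesssim\delta^3 .
\end{equation}
It also gives $|g_t^\sharp|\le(CA^2)^k\lesssim1$ for $\zeta$ in the unit polydisc and $x$ with coordinates in $\cE_{2\ell}$. Hence each of the $\lesssim1$ monomial coefficients of $g^\sharp_t$ in $\zeta$ is a holomorphic function of $x$ of size $\lesssim1$, to which Lemma~\ref{lem:analytic}(ii) applies. Monomials have norm at most one for the kernel $(1+\zeta\cdot\zeta')^k$. The matrix $(e^{-|t-t'|})$ has all its eigenvalues above $\tanh\frac12$. Therefore
\begin{equation}\label{eq:comparatornorm}
\|g^\sharp\|_\cH^2\lesssim T+1\le\delta^{-1}.
\end{equation}

{\it Step 2: The residual at a training point.~}
For $g\in\cH^M$, put $e=g-g^*$ and $E_t=\|e_t\|_{2s}$. We claim that at every training point
\begin{equation}\label{eq:residual}
|R_t(g)-(\cA e)_t|\lesssim\delta^{8/5}+\delta^{4/5}(E_t+E_{t+1})+\delta^3(1+\|g\|_\cH).
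\end{equation}
Put $\bar e=\bar g-g^*$, $\bar z=\bar g_t(h,\zeta)$ and $z'=g_t^*(h,\zeta)$. Then $|\bar z-z'|\le\delta^{4/5}$. For large $A_0$, both points lie in the ball of radius $s/2$ around $z^*_t(h)$. On that ball, Cauchy's estimates give
\[
\|\partial_\zeta\bar e_{t+1}\|\le2\delta^{4/5}/s,\qquad\|\partial_\zeta e_{t+1}\|\le E_{t+1}/s .
\]
For each $\omega'\in\Omega$, it follows that
\[
\bar g_{t+1}(\bar z)-g^*_{t+1}(z')=\bar e_{t+1}(\bar z)+\partial_\zeta\bar g_{t+1}(\bar z)\,\bar e_t+O(\delta^{8/5}/s).
\]
A Taylor expansion of $F_t$ at the arguments of $\Psi_t(\bar g)$ now yields
\[
|\Psi_t(\bar g)-\Psi_t'(\bar g)\bar e-\Psi_t(g^*)|\le C\delta^{8/5}/s .
\]
The two derivative bounds also give
\[
|\Psi'_t(\bar g)e-\Psi_t'(g^*)e|\le C\delta^{4/5}(E_t+E_{t+1})/s .
\]
Since $g-\bar g=e-\bar e$, the residual $R_t(g)$ differs from $\cQ[\Psi_t(g^*)+\Psi_t'(g^*)e]$ by at most the first two terms of \eqref{eq:residual}.

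The function $\Psi_t(g^*)+\Psi_t'(g^*)e$ has $\pi$-integral $(\cA e)_t$. It is holomorphic in $\omega'$ near $\cE_{\ell/2}^d$, and of size $\lesssim1+\|g\|_\cH$ by \eqref{eq:pointwise}. By Lemmas~\ref{lem:grid} and~\ref{lem:analytic}(i), its quadrature error is at most the third term. This proves \eqref{eq:residual}.

{\it Step 3: The minimizer.~}
Apply \eqref{eq:residual} to $g^\sharp$. By \eqref{eq:comparator} and \eqref{eq:comparatornorm}, $|R_t(g^\sharp)|\lesssim\delta^{8/5}$ on $\cD$. So the objective of \eqref{eq:regression} at $g^\sharp$ is $\lesssim\delta^{-1}\delta^{16/5}+\delta^3\lesssim\delta^{11/5}$. The objective at $\hat g$ is no larger, and hence
\[
\max_\cD|R_t(\hat g)|\lesssim\delta^{11/10},\qquad\|\hat g\|_\cH\lesssim\delta^{-1}.
\]
From now on $e=\hat g-g^*$. By \eqref{eq:residual}, at every training point of date $t$,
\begin{equation}\label{eq:training}
|(\cA e)_t|\lesssim\tau_t:=\delta^{11/10}+\delta^{4/5}(E_t+E_{t+1}).
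\end{equation}

{\it Step 4: From the training set to all histories.~}
The function $(\cA e)_t$ depends on the history only through $x$. Define
\[
U(x,\xi)=(\cA e)_t\big(x,z^\circ(x)+\xi\big).
\]
By Step 0 and \eqref{eq:pointwise}, $U$ is holomorphic and of size $\lesssim\delta^{-1}$ when $x$ has coordinates in $\cE_{\ell/2}$ and $|\xi|\le r$.

First fix a grid point $x$. On the ball $|\xi|\le As$, the function $U(x,\cdot)$ differs from its Taylor polynomial of degree $k$ by $\lesssim\delta^{-1}(As/r)^{k+1}\lesssim\delta^2$. By \eqref{eq:training}, this polynomial is $\lesssim\tau_t$ at the training states. In the variable $\vartheta$, these states form $\cG(M,k)$, and the ball lies in the polydisc of radius $2A^5$. Lemma~\ref{lem:grid} and \eqref{eq:sizes} give $|U(x,\xi)|\lesssim\tau_t$ on the whole ball.

Next fix $\xi$ in that ball. By Lemma~\ref{lem:analytic}(i), $U(\cdot,\xi)$ is within $\lesssim\delta^2$ of a polynomial of degree at most $p$. That polynomial is $\lesssim\tau_t$ on the grid in $x$, so Lemma~\ref{lem:grid} gives $|U(x,\xi)|\lesssim\tau_t$ for all real $x$ in the cube. With \eqref{eq:center},
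\begin{equation}\label{eq:tube}
\|(\cA e)_t\|_{(A-1)s}\lesssim\tau_t\qquad(t\le T).
\end{equation}

{\it Step 5: Removing the explosive solutions.~}
Take $A_0\ge4L^2+1$ and apply Theorem~\ref{thm:diverge} with $\rho=2s$. By \eqref{eq:pointwise}, $\|e_{T+1}\|_{\rho'}\lesssim\delta^{-1}$. Put $X_t=\max_{t\le u\le T+1}e^{-\kappa(u-t)}E_u$, which is finite. Then \eqref{eq:tube} gives, for every $u\le T+1$,
\[
E_u\lesssim\delta^{11/10}+\delta^{4/5}X_u+e^{-\kappa(T+1-u)}\delta^{-1}.
\]
Multiply by $e^{-\kappa(u-t)}$ and maximize over $u\ge t$. Since $e^{-\kappa(u-t)}X_u\le X_t$,
\[
X_t\lesssim\delta^{11/10}+\delta^{4/5}X_t+e^{-\kappa(T+1-t)}\delta^{-1}.
\]
The middle term can be absorbed on the left, because $W^C\delta^{4/5}\le\frac12$. For $t\le T-3n/\kappa$, the last term is at most $\delta^2$. Thus $E_t\le X_t\le W^C\delta^{11/10}\le\delta$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

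Both constructions use only the first coordinate of the shock, so we take $d=1$. Unused variables are given the equation $z_t^{(m)}=0$, and $z_0=0$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $M>1/\eps$, then $\Phi\le3\log M$, and writing the output already costs $M$. Assume from now on that $M\le1/\eps$. All constants in this proof are absolute.

{\it Step 1: The fundamentals.~}
Fix integers $K\ge u\ge2$ and $B\ge1$, and put $J=KB$ and $P=u^J$. For $1\le i\le u$, let $\psi_i$ be $8^{-2u}$ times the orthonormal Legendre polynomial of degree $2i-1$. By Laplace's integral formula, the orthonormal polynomial of degree $j$ is at most $\sqrt{2j+1}\,(2+\sqrt5)^j\le8^j$ on the disc $|\omega|\le2$. Hence
\[
|\psi_i|\le1\ \text{ on that disc},\qquad\psi_i(0)=0,\qquad\int\psi_i\psi_{i'}\,d\pi=8^{-4u}\,\mathbf 1\{i=i'\}.
\]
For each word $w\in\{1,\dots,u\}^B$ and each $1\le j\le J$, introduce a variable $q^{w,j}$. With $q^{w,0}\equiv1$, its law of motion is
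\[
q_t^{w,j}=\tfrac14\,\psi_{w_j}(\omega_t)\,q_{t-1}^{w,j-1}\quad(j\le B),\qquad
q_t^{w,j}=\tfrac14\,q_{t-1}^{w,j-1}\quad(j>B).
\]
For $j\ge B$, this gives $q_t^{w,j}=4^{-j}\prod_{i=1}^B\psi_{w_i}(\omega_{t-j+i})$ if $t\ge j$, and $q_t^{w,j}=0$ otherwise.

Let $Q(q)\in\R^P$ list the monomials $\prod_{b=1}^Kq^{w^b,bB}$, one for each $K$-tuple of words $(w^1,\dots,w^K)$. The $K$ factors depend on disjoint blocks of shocks. Given $\omega_1=0$, we therefore have $Q(q_t)=0$ for $t\le J$, and
\[
\E_1\big[Q(q_t)Q(q_t)^\top\big]=\gamma I_P\quad(t>J),\qquad\gamma=8^{-4uJ}\,4^{-J(K+1)} .
\]

{\it Step 2: The dividend.~}
For a real $P\times P$ matrix $\alpha$, add the pricing equation \eqref{eq:asset} with
\[
f(q)=\frac{Q(q)^\top\alpha\,Q(q)}{40\cdot4^KP^2}.
\]
Call $\alpha$ \emph{admissible} if $\sum|\alpha_{ii'}|\le10P^2$. In that case $|f|\le\frac14$ on the polydisc of radius $2$, and Cauchy's estimate gives $\sum_i|\partial_if|\le\frac14$ on the unit cube. Proposition~\ref{prop:diagonal} applies with $Z=r=1$, $\mu=\frac12$ and $Z'=3$. So the model satisfies the assumptions with an absolute constant $L_0$, and evaluating $F^\lambda$ reveals no more than evaluating $F$.

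Solving \eqref{eq:asset} forward at $\omega_1=0$ gives
\begin{equation}\label{eq:signal}
y_1=S\tr\alpha,\qquad S=\frac{\gamma}{40\cdot4^KP^2}\sum_{t>J}4^{1-t}\ \ge\ e^{-CKJ}.
\end{equation}

{\it Step 3: Few evaluations do not determine the trace.~}
Let $\alpha$ have independent standard Gaussian entries. It is admissible with probability at least $0.9$, by Markov's inequality. Consider an algorithm that stops after $N<P/2$ evaluations, and fix its random seed.

An evaluation at a real or complex point $q$ reveals $f(q)$ and $\nabla f(q)$. These are linear functionals of $\alpha$, and they vanish on every symmetric matrix $\Pi$ with $\Pi Q(q)=0$. By successive conditioning, the law of $\alpha$ given all the answers is a translate of the standard Gaussian on the common null space of the functionals used. This remains true when the points are chosen adaptively.

Let $\Pi$ be the orthogonal projection onto the complement of the real and imaginary parts of the $N$ vectors $Q(q)$. It has rank at least one and lies in that null space. Thus $\tr\alpha$ is conditionally Gaussian with variance at least $(\tr\Pi)^2/\|\Pi\|_F^2\ge1$. Any estimate of $\tr\alpha$ is within $\frac12$ of it with probability less than $0.4$.

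If $S\ge2\eps$, a correct algorithm would provide such an estimate with probability at least $0.9\cdot\frac23=0.6$. So it needs at least $P/2$ evaluations.

{\it Step 4: Parameters.~}
Put $n=\log(1/\eps)$, $m=\log M$ and $x=n/m$. We may assume $x\ge x_0$ for any fixed constant $x_0$. Otherwise we use only $\lfloor\eps^{-1/x_0}\rfloor$ of the variables, which is still at least $n$ for small $\eps$ and changes $\Phi$ by a bounded factor. Set
\[
K=\big\lfloor c_1\sqrt{x\log x}\big\rfloor,\qquad u=\lfloor\sqrt K\rfloor,\qquad B=\Big\lfloor\frac m{4\log u}\Big\rfloor .
\]
Here $c_1\le1$ is small, and $x_0$ is then chosen so large that $u\ge x^{1/5}\ge2$.

Since $M\ge n$, we have $x\log x\le n\le M$. So $K\le\sqrt M$ and $u\le M^{1/4}$, which gives $B\ge1$ and $m/8\le B\log u\le m/4$. The model uses $Ju^B+1\le mM^{3/4}+1\le M$ variables when $\eps$ is small. Moreover
\[
KJ=K^2B\le c_1^2\,x\log x\cdot\frac{5m}{4\log x}\le2c_1^2\,n .
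\]
For small $c_1$, \eqref{eq:signal} then gives $S\ge\sqrt\eps\ge2\eps$. Finally,
\[
\log P=KB\log u\ge\frac{Km}8\ge\frac{c_1}{16}\sqrt{nm\log x},
\]
which is at least a constant multiple of $\Phi(M,\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Let $q^1_t=\omega_t/4$ and $q_t^j=q_{t-1}^{j-1}/4$ for $2\le j\le J$, and price the asset by \eqref{eq:asset}. Run the algorithm on $f=0$, and suppose it makes $N$ evaluations.

Take a smooth nonnegative tensor-product partition of unity on $\R^J$ with mesh $\rho=16^{-J}$, whose supports are cubes of side $2\rho$. Let $f$ be $c(\rho/J)^\nu$ times the sum of the members whose supports contain no evaluation point. For small $c=c(\nu)>0$, all derivatives of $f$ of order at most $\nu$ have norm at most $\frac14$. The proof of Proposition~\ref{prop:diagonal} then places this model in the class, and the algorithm cannot distinguish it from $f=0$.

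Given $\omega_1$, the vector $q_{J+1}$ is uniform on $\prod_j[-4^{-j},4^{-j}]$. It lies within $2\rho$ of a given point with probability at most $(2\cdot4^{-J})^J$. If $N\le\frac12(4^J/2)^J$, the two models therefore have prices that differ by at least $\frac c2\,4^{-J}(\rho/J)^\nu$. This exceeds $2\eps$ when $J$ is a sufficiently small multiple of $\log(1/\eps)$.
\end{proof}

\end{document}
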